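# The Smallest Valid Generalization Bound for Individualized Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a treatment effect model cannot be measured on observational data, so it has to be bounded. The PAC-Bayes bound of Zhang, Bellot and van der Schaar multiplies the factual loss by a worst-case density ratio $D$ and adds posterior variances. We determine the best bound that assumptions of this kind permit. For bounded outcomes, we give a PAC-Bayes bound that holds at every sample size and approaches the value of an explicit linear program. We then show that, for continuously distributed contexts, no valid bound can fall below this value. The result covers density ratios, divergence constraints and noise floors. In the optimal bound, $D$ does not multiply the model error, and sub-Gaussian noise costs $(2+o(1))\sigma^2\log D$ rather than a multiple of $D\sigma^2$.

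## 1 Introduction

Before acting on predicted treatment effects, a decision maker needs to know how wrong they may be. Held-out data do not settle this, because each individual reveals the outcome of only one treatment. Generalization bounds fill the gap by converting the fit to observed outcomes into a guarantee on the precision in estimating heterogeneous effects (PEHE).

Theorem 1 of Zhang, Bellot and van der Schaar (2020) is such a guarantee. Uniformly over posteriors, it bounds the PEHE by

$$\sum_{t=0}^1\Big(2\tilde D_\infty L_{\hat\rho_t}(\mathbf X_t,\mathbf Y_t)+(\tilde D_\infty+1)\mathrm{Var}_{\hat\rho_t}(\mathbf X_t)+\mathrm{Var}_{\hat\rho_t}(\mathbf X_{1-t})\Big)\tag{1}$$

plus complexity terms and a constant. Here $\tilde D_\infty=\sup_x1/p(t|x)$, and $L_{\hat\rho_t}$ is the factual squared loss of the posterior mean. The last two terms are the factual and counterfactual posterior variances. Other bounds use other changes of measure. We ask how small any bound can be made under the same information.

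Our **contributions** are the following.

1. We prove a PAC-Bayes bound in which the factual loss function is itself selected from the data. It approaches a quantity that we call the *envelope* of the PEHE (Theorem 1).
2. We prove that every valid bound is at least the envelope, for each population and each sample size (Theorem 2).
3. We find the sharp dependence of the envelope on overlap (Theorem 3), and the exact price of exponentially high confidence (Theorem 4).

### 1.1 Related work

The closest later bounds are those of Csillag, Struchiner and Goedert (2024). They use a $\chi^2$ change of measure and, like (1), need no correct outcome model. Theorem 2 applies to all bounds of this kind.

Other guarantees rely on further structure. The bounds of Shalit et al. (2017) and Johansson et al. (2022) require the conditional loss to lie in a known function class. Amortila et al. (2024) require a uniformly accurate hypothesis, and Kim (2026) requires outcomes in a reproducing kernel Hilbert space. Such assumptions link different contexts and fall outside our comparison.

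Several ideas below are borrowed.

- Hiding variation at a scale that the sample cannot resolve goes back to Robins and Ritov (1997). Barber (2020) used a related device to find the optimal length of distribution-free intervals in binary regression. Hers is the closest precedent for our two-sided result.
- The envelope combines worst-case reweighting (Duchi and Namkoong, 2021; Dorn and Guo, 2023) with a worst-case coupling of potential outcomes. Ji, Lei and Spector (2023) obtain valid bounds on such couplings from learned dual variables.
- Averaging several posterior draws follows Schapire et al. (1998).
- Theorem 4 adapts the optimality of relative entropy balls, due to Van Parys et al. (2021).

To our knowledge, the smallest valid PEHE bound has not been identified or attained before.

## 2 Problem formulation

**Set up.** We observe $n$ independent copies of $Z=(X,T,Y)$, with context $X\in\mathcal X=[0,1]^d$, treatment $T\in\{0,1\}$ and outcome $Y=Y(T)\in[0,1]$. Treatment is ignorable given $X$.

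A *local law* is a triple $\theta=(e,\nu_0,\nu_1)$, consisting of a propensity and two outcome distributions. Local laws form a compact metrizable space $\Theta$ under weak convergence. Write $e_1=e$ and $e_0=1-e$, let $\mu_t(\theta)$ be the mean of $\nu_t$, and put

$$\tau(\theta)=\mu_1(\theta)-\mu_0(\theta),\qquad \theta[a]=\sum_te_t\int a(t,y)\,d\nu_t(y).$$

A *population* consists of a context distribution $P_X$ and a measurable map $x\mapsto\theta_x$. We write $P$ both for the population and for the law of $Z$.

**Assumption 1** (Local model). *For known lower semicontinuous functions $\psi_1,\dots,\psi_k:\mathcal X\times\Theta\to(-\infty,\infty]$, the population belongs to*

$$\mathcal P=\{P:\ \mathbb E\,\psi(X,\theta_X)\le0\text{ componentwise}\}.$$

This includes the following cases.

- The density ratio model $\mathcal P_D$ behind (1): $\psi=-1$ if $1/D\le e\le1-1/D$, and $\psi=\infty$ otherwise.
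- Divergence constraints, such as $\psi=1/(e_0e_1)-D$, or $\psi=(e-\hat e(x))^2-\Delta$ for a continuous propensity model $\hat e$.
- No overlap assumption: $\psi\equiv-1$.
- Any of these with a noise floor: set $\psi=\infty$ unless both $\nu_t$ have variance at least $\sigma_0^2$.

We call $P$ *interior* if $\mathbb E\psi<0$ componentwise. Every member of $\mathcal P_D$ is interior.

**Objective.** The PEHE of a predictor $g:\mathcal X\to[-1,1]$ is

$$\epsilon(g)=\mathbb E\big(g(X)-\tau(\theta_X)\big)^2.$$

Let $\hat g$ be a predictor that may depend measurably on the data. A statistic $U$ is a *$\delta$-valid bound* for $\hat g$ if $P^n(\epsilon(\hat g)\le U)\ge1-\delta$ for every $P\in\mathcal P$. We seek the smallest such bound.

**Notation.** A hypothesis is a map $f=(f_0,f_1):\mathcal X\to[0,1]^2$, with effect $\tau_f=f_1-f_0$. It may include a learned representation, invertible or not. Let $\pi$ be a prior on hypotheses, $\rho$ a posterior, and $\tau_\rho=\mathbb E_{f\sim\rho}\tau_f$. We write $\bar f_J$ for the average of $J$ independent draws from $\rho$, and $\|\cdot\|_1$ for the norm of $L^1(P_X)$.

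## 3 Intuition and theoretical results

**Toy example.** *How much error can noise hide?* Let $X$ be uniform, and let $Y=\frac12+\xi$ in both arms, where $\xi$ is $N(0,\sigma^2)$ clipped to $[-\frac12,\frac12]$ and $\sigma$ is small. Let the propensity be $\frac12$, except on a tiny set where it reaches $1/D$ and $1-1/D$. The hypothesis $f\equiv(\frac12,\frac12)$ is perfect, yet (1) is about $4D\sigma^2$.

Some slack is unavoidable. The same data could come from a noiseless population whose outcomes and propensity oscillate rapidly in $x$, with the largest errors placed in the arm that is locally rare. However, those errors must still reproduce the observed histogram of residuals. Only the extreme $1/D$ fraction can be placed in the rare arm, and these residuals have size about $\sigma\sqrt{2\log D}$.

We now make this reasoning general. A *mixture* $R$ is a joint law of $(X,\theta)$, in which $\theta$ need not be a function of $X$. Drawing $(T,Y)$ from $\theta$ gives an observation law $P_R$. Put $\epsilon_R(g)=\mathbb E_R(g(X)-\tau(\theta))^2$, and define the **envelope**

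$$\bar\epsilon(g)=\sup\{\epsilon_R(g):\ P_R=P,\ \mathbb E_R\psi\le0\}.\tag{2}$$

This is a linear program in $R$. The law $R_0$ of $(X,\theta_X)$ is feasible, so $\bar\epsilon\ge\epsilon$.

### 3.1 Generalization bounds

Consider a measurable loss $\ell(x,t,y,v)$, where $v=(v_0,v_1)$ is the prediction. We call it *certifying* if, for some $\lambda\in[0,\infty)^k$,

$$\big(v_1-v_0-\tau(\theta)\big)^2\le\theta[\ell(x,\cdot,\cdot,v)]+\lambda\cdot\psi(x,\theta)\tag{3}$$

for all $v\in[0,1]^2$ and all $(x,\theta)$ at which $\psi$ is finite. This condition does not involve $P$.

Given certifying losses $\ell_1,\ell_2,\dots$, with $\ell_j$ taking values in an interval of length $b_j>0$, define

$$\hat L_{j,J}(\rho)=\mathbb E_{\bar f_J}\,\frac1n\sum_{i=1}^n\ell_j\big(Z_i,\bar f_J(X_i)\big),$$

$$U_n(\rho)=\inf_{j,J\ge1}\left\{\hat L_{j,J}(\rho)+b_j\sqrt{\frac{J\,\mathrm{KL}(\rho\|\pi)+\log(8j^2J^2/\delta)}{n}}\right\}.\tag{4}$$

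**Theorem 1.** *There is a sequence of bounded certifying losses, depending only on $\psi$, with the following property. For every $P\in\mathcal P$, prior $\pi$, sample size $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the statements below hold for all posteriors $\rho$. Write $K=\mathrm{KL}(\rho\|\pi)+\log(2/\delta)$.*

*(a) $\epsilon(\tau_\rho)\le\bar\epsilon(\tau_\rho)\le U_n(\rho)$.*

*(b) If $P$ is interior, then for every $\eta>0$,*

$$U_n(\rho)\le\bar\epsilon(\tau_\rho)+\eta+C_{P,\eta}\sqrt{K/n},$$

*where $C_{P,\eta}<\infty$ does not depend on $\pi$, $\rho$, $n$ or $\delta$.*

*(c) Let $\mathcal P=\mathcal P_D$ with $D\ge3$. Suppose that $|\theta_x[a]-\theta_{x'}[a]|\le H\|x-x'\|_\infty$ for every $a$ that is bounded by $1$ and $1$-Lipschitz in $y$. If $K\le n$, then for an absolute constant $C$,*

$$U_n(\rho)\le\bar\epsilon(\tau_\rho)+CD\big\{(1+H)\,n^{-1/(d+4)}+(K/n)^{1/4}\big\}.$$

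Thus $U_n$ approaches the envelope uniformly over posteriors of complexity $o(n)$. The smoothness in (c) affects only the speed, and $H$ is not used in computing the bound. All proofs are in the Appendix.

Part (a) holds for any sequence of certifying losses. It also holds for unbounded outcomes and hypotheses, provided that each $\ell_j(Z,f(X))$ is sub-Gaussian with parameter $b_j/2$ for every average $f$ of hypotheses.

To compare with (1), suppose that $e_t\ge1/D_t$. The loss $2D_t(y-v_t)^2$ is then certifying, and we may list it first. With $J=2$ its empirical term is

$$\sum_t\frac{N_t}n\Big(2D_tL_{\hat\rho_t}(\mathbf X_t,\mathbf Y_t)+D_t\mathrm{Var}_{\hat\rho_t}(\mathbf X_t)\Big),$$

where $N_t$ is the size of arm $t$. For $D_t=\tilde D_\infty$ this is at most (1), and it contains no counterfactual variance.

Other losses do much better. On $\mathcal P_D$, the tail loss

$$4q+2D\big((y-v_t)^2-q\big)_+,$$

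of the type used by Rockafellar and Uryasev (2000), is certifying because $r^2\le q+De_t(r^2-q)_+$. In the toy example, $q=2\sigma^2\log D$ gives it an expectation of at most $8\sigma^2(1+\log D)$.

#### 3.1.1 Why can no other bound be smaller?

The next result places no restriction on the form of a competing bound.

**Theorem 2.** *Let $U$ be any $\delta$-valid bound for a predictor $\hat g$, at any sample size. Let $P$ be interior, with $P_X$ atomless.*

*(a) For every fixed $g$, with probability at least $1-\delta$,*

$$U\ge\bar\epsilon(\hat g)-8\|\hat g-g\|_1.$$

*In particular, if $\hat g$ is fixed, then $U\ge\bar\epsilon(\hat g)$ with probability at least $1-\delta$.*

*(b) With probability at least $1-\delta$, $U\ge\inf_g\bar\epsilon(g)$.*

Fix such a population and a posterior with finite KL divergence. For any competing $\delta$-valid bounds $U_n'$, Theorems 1 and 2 give

$$U_n(\rho)\le U_n'+o(1)\quad\text{with probability at least }1-2\delta.$$

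This holds even if the competitor was designed for that particular population. For a learned posterior of complexity $o(n)$ whose mean converges in $L^1(P_X)$ to a fixed function, it holds with $o_P(1)$ in place of $o(1)$.

The envelope depends on $\rho$ only through its mean. Posterior variances may be useful regularizers, but they do not appear in the optimal limit.

### 3.2 What does poor overlap cost?

Let $\xi=Y-\mu_T(\theta_X)$ denote the noise.

**Theorem 3.** *Let $P\in\mathcal P$ and let $g$ be any predictor.*

*(a) Suppose that $\mathbb E_R\psi\le0$ implies $\mathbb E_R\log(1/\min_te_t)\le\log D$. This holds for $\mathcal P_D$ and for $\psi=1/(e_0e_1)-D$. If $\mathbb E\exp(s\xi)\le\exp(s^2\sigma^2/2)$ for all $s$, then*

$$\sqrt{\bar\epsilon(g)}\le\sqrt{\epsilon(g)}+\sigma\big(\sqrt{2\log D}+3\big).$$

*(b) Let $\mathcal P=\mathcal P_D$ with $D\ge4$. Suppose that, given $(X,T)$, the noise is symmetric and $|\xi|\ge q$ with probability at least $4/D$, where $q\ge0$. Then*

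$$\bar\epsilon(g)\ge\epsilon(g)+q^2\,P\big(\tfrac14\le e(X)\le\tfrac34\big).$$

*(c) In $\mathcal P_D$ with a noise floor $\sigma_0^2$,*

$$\sqrt{\bar\epsilon(g)}\le\sqrt{\epsilon(g)}+\sqrt{2D(\mathbb E\xi^2-\sigma_0^2)}.$$

The model error has coefficient one, whatever the overlap, and the bound (4) adapts to $\sigma$ without knowing it. In the toy example, let $D\to\infty$ with $\sigma^2\log D\le\frac18$, and let the mass of the exceptional set vanish. Parts (a) and (b) then give

$$\bar\epsilon=(2+o(1))\,\sigma^2\log D,$$

against order $D\sigma^2$ for (1). In $\mathcal P_D$, the envelope equals the PEHE itself when outcomes are noiseless or have a known constant variance.

There is also a gain under $\chi^2$ constraints. Take $\psi=(e-\frac12)^2-\Delta$ with $0<\Delta\le\frac14$, and let $e\equiv\frac12$, $Y\equiv\frac12$ and $g=0$. Cauchy–Schwarz with the worst-case variance of a bounded loss gives a bound of order $\sqrt\Delta$. The envelope is exactly $\Delta$. Indeed, an error can be hidden only where $e\in\{0,1\}$. This event can have probability up to $4\Delta$, and on it $|\tau(\theta)|$ can be up to $\frac12$.

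### 3.3 What does high confidence cost?

When $\delta$ is exponentially small, the deviation term no longer vanishes. Its optimal value can also be found.

Fix a continuous predictor $g$. Let $a_1,a_2,\dots$ be dense among the strictly positive continuous functions of $z$, and define

$$\kappa(a)=\sup_{R:\ \mathbb E_R\psi\le0}\{\epsilon_R(g)+\mathbb E_{P_R}a\},\qquad \tilde U_n=\inf_j\Big\{\kappa(a_j)-\Big(\frac{\delta}{2j^2}\prod_{i=1}^na_j(Z_i)\Big)^{1/n}\Big\}.$$

**Theorem 4.** *The bound $\tilde U_n$ is $\delta$-valid for $g$. Suppose further that $\psi$ does not depend on $x$, that $\delta=\exp(-rn)$ with $r>0$, and that $P$ is interior with $P_X$ atomless. Then $\tilde U_n$ converges in probability to*

$$\bar\epsilon_r(g)=\sup\{\epsilon_R(g):\ \mathrm{KL}(P\|P_R)\le r,\ \mathbb E_R\psi\le0\}.$$

*Every sequence of $\exp(-rn)$-valid bounds $U_n'$ for $g$ satisfies $P^n(U_n'<\bar\epsilon_r(g)-\eta)\to0$ for all $\eta>0$.*

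## 4 Algorithm

**Training objective.** The analysis suggests minimizing $U_n(\rho)$ over $\rho$, so that the predictor and the loss used to assess it are learned together.

**Guarantee.** Let $P$ be interior, and suppose that the law of $\tau_f$ under $\pi$ charges every $L^1(P_X)$ ball around a predictor. Restrict $\pi$ to a small ball around a near-minimizer of $\bar\epsilon$. This posterior has finite KL divergence, and its mean lies in the ball. Since $\bar\epsilon$ is Lipschitz, Theorem 1 gives, for fixed $\delta$ and with probability at least $1-\delta$,

$$\inf_\rho U_n(\rho)\le\inf_g\bar\epsilon(g)+o(1).$$

By Theorem 2(b), when $P_X$ is atomless, no learning algorithm can come with an asymptotically smaller guarantee.

## 5 Discussion

Under assumptions that constrain contexts one at a time, the envelope is the best available guarantee on the PEHE, and a PAC-Bayes bound attains it. A smaller guarantee requires additional assumptions.

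The results have limits. Optimality is proved for bounded outcomes and atomless contexts. We do not claim that the rate in Theorem 1(c) is sharp or that (4) can be minimized efficiently, and we report no experiments. The constant in Theorem 1(b) depends on $P$, which Appendix B shows to be unavoidable.

## Appendix

We use the **minimax theorem** in the following form (Fan, 1953). Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal A$ be convex. If $F:\mathcal K\times\mathcal A\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_{\mathcal K}\inf_{\mathcal A}F=\inf_{\mathcal A}\max_{\mathcal K}F$.

We also use three elementary facts.

- If $W$ is centered and sub-Gaussian with parameter $s$, then $\mathbb E\exp(\beta W^2/s^2)\le(1-2\beta)^{-1/2}$ for $0\le\beta<\frac12$.
- By compactness and lower semicontinuity, all $\psi_i\ge-M$ for some $M>0$.
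- The map $u\mapsto(u-\tau(\theta))^2$ is $4$-Lipschitz on $[-1,1]$, with values in $[0,4]$. Hence $\bar\epsilon$, and each $\epsilon_R$ with $P_R=P$, is $4$-Lipschitz in $\|\cdot\|_1$.

### A. Proof of Theorem 1

**Part (a).** Let $L_{j,J}(\rho)$ be the population version of $\hat L_{j,J}(\rho)$, and let $\mathrm{pen}_{j,J}(\rho)$ be the second term in (4).

Fix $j$ and a $J$-tuple of hypotheses. Let $W$ be the difference between the population and empirical losses of their average. By Hoeffding's lemma, $W$ is sub-Gaussian with parameter $b_j/(2\sqrt n)$, so $\mathbb E\exp(nW^2/b_j^2)\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\int\exp(nW^2/b_j^2)\,d\pi^{\otimes J}\le8j^2J^2/\delta\quad\text{for all }j,J.$$

On this event, the Donsker–Varadhan and Jensen inequalities give

$$|L_{j,J}(\rho)-\hat L_{j,J}(\rho)|\le\mathrm{pen}_{j,J}(\rho)\quad\text{for all }\rho,j,J.\tag{5}$$

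Let $R$ be feasible in (2). Put $v=\bar f_J(X)$ in (3), and integrate over $R$ and over $\bar f_J$. By convexity,

$$\epsilon_R(\tau_\rho)\le\mathbb E\,\epsilon_R(\tau_{\bar f_J})\le L_{j,J}(\rho).$$

Together with (5), this proves (a). Inequality (5) also gives

$$U_n(\rho)\le L_{j,J}(\rho)+2\,\mathrm{pen}_{j,J}(\rho)\quad\text{for all }j,J.\tag{6}$$

**Part (b).** We show that finitely many losses are nearly optimal for all predictors at once.

*Step 1: the losses.* For $N\ge1$, let $\Gamma_N=\{-1,-1+1/N,\dots,1\}$, and let $[u]$ be a grid point nearest to $u$. Fix a countable dense set of continuous functions $a(z,u)$, with $u\in\Gamma_N$. For each such $a$ and each rational $\lambda\in(0,\infty)^k$, put

$$h_\lambda(x,\theta,u)=(u-\tau(\theta))^2-\lambda\cdot\psi(x,\theta),$$

$$c(a,\lambda)=\sup_{x,\theta,u}\big\{h_\lambda(x,\theta,u)-\theta[a(x,\cdot,\cdot,u)]\big\}.$$

This supremum is finite, and the bounded loss

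$$\ell(z,v)=a(z,[v_1-v_0])+c(a,\lambda)+2/N\tag{7}$$

satisfies (3). These losses form a countable family that depends only on $\psi$.

*Step 2: finitely many multipliers suffice.* Define

$$A_\lambda(g)=\sup\{\epsilon_R(g)-\lambda\cdot\mathbb E_R\psi:\ P_R=P,\ \mathbb E_R\psi\text{ finite}\}.$$

Since $P$ is interior, $\mathbb E_{R_0}\psi_i\le-\gamma$ for all $i$ and some $\gamma>0$. This is Slater's condition for the $k$ inequality constraints in (2). By Lagrange duality, each $g$ has a multiplier $\lambda\ge0$ with $A_\lambda(g)=\bar\epsilon(g)$. Evaluating at $R_0$ gives $|\lambda|_1\le4/\gamma$.

If $\lambda'\ge\lambda$ componentwise, then $A_{\lambda'}\le A_\lambda+M|\lambda'-\lambda|_1$. Rounding upward therefore gives a finite set $\Lambda$ of positive rational vectors such that

$$\min_{\lambda\in\Lambda}A_\lambda(g)\le\bar\epsilon(g)+\eta/4\quad\text{for every }g.\tag{8}$$

*Step 3: duality with a random prediction.* Fix $\lambda\in\Lambda$ and $N$. Let $Q$ be the product of $P$ and the uniform law on $\Gamma_N$, and put

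$$\omega=\inf_a\{\mathbb E_Qa+c(a,\lambda)\},$$

where $a$ ranges over all continuous functions. Integrating the definition of $c$ against $R_0$ and a uniform $u$ shows that $\omega>-\infty$.

Call a law $S$ of $(X,\theta,u)$ *consistent* if drawing $(T,Y)$ from $\theta$ gives $(Z,u)\sim Q$. We claim that some consistent $S$ has $\mathbb E_Sh_\lambda\ge\omega$.

The function $h_\lambda$ is upper semicontinuous and bounded above, so it is the decreasing limit of continuous functions $h^{(m)}$. Apply the minimax theorem to

$$F(S,a)=\mathbb E_S\big(h^{(m)}-\theta[a]\big)+\mathbb E_Qa,$$

with $S$ ranging over all laws on the compact space $\mathcal X\times\Theta\times\Gamma_N$. We have $\inf_a\max_SF\ge\omega$. Also, $\inf_aF(S,a)$ equals $\mathbb E_Sh^{(m)}$ if $S$ is consistent, and $-\infty$ otherwise. So there is a consistent $S_m$ with $\mathbb E_{S_m}h^{(m)}\ge\omega$.

A weak limit point $S$ of the $S_m$ is consistent. Because the $h^{(m)}$ decrease, it satisfies $\mathbb E_Sh^{(m)}\ge\omega$ for every $m$. Monotone convergence proves the claim.

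*Step 4: one loss serves every predictor.* The objective defining $\omega$ is continuous in $a$. We can therefore choose $a$ in the dense set with

$$\mathbb E_Qa+c(a,\lambda)\le\omega+\frac{\eta}{4|\Gamma_N|}.$$

The slack $\zeta=\theta[a]+c(a,\lambda)-h_\lambda$ is nonnegative, and $\mathbb E_S\zeta\le\eta/(4|\Gamma_N|)$.

Take any measurable $g:\mathcal X\to\Gamma_N$, and condition $S$ on the event $\{u=g(X)\}$. This event has probability $1/|\Gamma_N|$ and is independent of $Z$. It is determined by $(X,u)$, so $(T,Y)$ is still drawn from $\theta$ after conditioning. The conditional law of $(X,\theta)$ is thus a mixture with observation law $P$. The conditional mean of $\zeta$ is at most $\eta/4$, so $\psi$ is integrable under this mixture. Hence

$$\mathbb E_P\,a(Z,g(X))+c(a,\lambda)\le A_\lambda(g)+\eta/4\quad\text{for every }g:\mathcal X\to\Gamma_N.\tag{9}$$

*Step 5: conclusion.* Given $\rho$, choose $\lambda\in\Lambda$ that satisfies (8) for $\tau_\rho$. Let $\ell_j$ be the loss (7) supplied by Step 4. The functional $A_\lambda$ is $4$-Lipschitz, and

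$$\mathbb E\big\|[\tau_{\bar f_J}]-\tau_\rho\big\|_1\le J^{-1/2}+\frac1{2N}.\tag{10}$$

Therefore (7)–(9) give

$$L_{j,J}(\rho)\le\bar\epsilon(\tau_\rho)+\eta/2+4J^{-1/2}+4/N.$$

Fix $J$ and $N$ so that the last two terms sum to at most $\eta/2$. As $\rho$ varies, at most $|\Lambda|$ indices $j$ occur. So (6) proves (b).

**Part (c).** For $u\in[-1,1]$, consider the condition

$$(y_1-y_0-u)^2\le e\,a(1,y_1)+(1-e)\,a(0,y_0)\quad\text{for all }y_0,y_1\text{ and }e\in\{\tfrac1D,1-\tfrac1D\}.\tag{11}$$

By linearity in $e$ and Jensen's inequality, (11) implies $(u-\tau(\theta))^2\le\theta[a]$ for every local law allowed in $\mathcal P_D$. Conversely, taking point masses in (3) shows that every section $\ell(x,\cdot,\cdot,v)$ of a certifying loss satisfies (11) with $u=v_1-v_0$.

Let $\mathcal L_u$ be the compact set of solutions of (11) that are bounded by $16D$ and are $4D$-Lipschitz in $y$. Any bounded solution can be replaced by a member of $\mathcal L_u$ without increasing $\theta[a]$ for any allowed $\theta$, as follows.

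1. Replace $a(1,\cdot)$, and then $a(0,\cdot)$, by the smallest function that keeps (11) true. Each is a supremum of $4D$-Lipschitz functions.
2. Let $s_e\ge0$ be the minimum slack in (11) at the endpoint $e$. Subtract from $a(0,\cdot)$ and $a(1,\cdot)$ the constants $c_0,c_1$ that solve $ec_1+(1-e)c_0=s_e$ at both endpoints. This does not increase $\theta[a]$ for any intermediate $e$.
3. Equality now holds somewhere in (11) at each endpoint. Hence $|e\,a(1,y_1)+(1-e)a(0,y_0)|\le4+4D$ for all $y_0,y_1$. Inverting this $2\times2$ system gives $|a|\le(4+4D)/(1-2/D)\le16D$.

Put $B(x,u)=\min_{a\in\mathcal L_u}\theta_x[a]$. Step 5, applied to a point-mass posterior, gives certifying losses whose expectation is arbitrarily close to $\bar\epsilon(g)$. The replacement above then shows that

$$\mathbb E\,B(X,g(X))\le\bar\epsilon(g)\quad\text{for every grid-valued }g.\tag{12}$$

By the standard entropy bound for Lipschitz functions, $\mathcal L_u$ contains a sup-norm $(D/N)$-net of size at most $\exp(CN)$. Split $\mathcal X$ into $N^d$ equal cubes. A *level-$N$ loss* assigns a member of the net to each cube and each $u\in\Gamma_N$, evaluates it with $u=[v_1-v_0]$, and adds $2/N$. It is certifying and has range at most $CD$.

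There are at most $\exp(CN^{d+2})$ level-$N$ losses. List them by level, and interleave this list with the losses (7). A level-$N$ loss then has $\log j\le CN^{d+2}$.

In each cube, and for each $u$, choose the net point nearest to a minimizer defining $B$ at the cube's center. By the smoothness assumption, its mean under $\theta_x$ is at most $B(x,u)+CD(1+H)/N$ throughout the cube. Combining (10), (12) and the Lipschitz property of $\bar\epsilon$ gives

$$L_{j,J}(\rho)\le\bar\epsilon(\tau_\rho)+4J^{-1/2}+CD(1+H)/N.$$

Insert $N=\lfloor n^{1/(d+4)}\rfloor$ and $J=\lceil\sqrt{n/K}\rceil$ in (6). ∎

### B. Proof of Theorem 2

**Lemma 5.** *Let $U$ be $\delta$-valid for $\hat g$. Let $R$ be a mixture with an atomless context marginal $R_X$ and $\mathbb E_R\psi<0$. Then $P_R^n(U\ge\epsilon_R(\hat g))\ge1-\delta$.*

*Proof.* Choose a measurable map $\vartheta$ such that $(X,\vartheta(X,W))\sim R$ when $X\sim R_X$ and $W$ is an independent uniform variable. Split $\mathcal X$ into $m$ cells of mass $1/m$, and let $c(x)$ be the cell containing $x$. Draw independent uniform variables $W_1,\dots,W_m$. Let $P_W$ be the random population with contexts $R_X$ and local laws $\theta_x=\vartheta(x,W_{c(x)})$. We keep $n$ fixed and let $m\to\infty$.

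*The random population satisfies the model.* For every $R$-integrable $h$,

$$\int h(x,\theta_x)\,dR_X(x)\longrightarrow\mathbb E_Rh\quad\text{in }L^1.$$

For bounded $h$, the left side is an average of $m$ independent bounded terms and has mean $\mathbb E_Rh$. The general case follows by truncation, because the expected absolute value of the left side is at most $\mathbb E_R|h|$.

Taking $h=\psi_i$ shows that $P_W\in\mathcal P$ with probability tending to one. By validity,

$$\Pr\big(U<\epsilon_{P_W}(\hat g)\big)\le\delta+o(1),\tag{13}$$

where the probability is over $W$ and a sample from $P_W$, and $\epsilon_{P_W}$ is the PEHE under $P_W$.

*The sample cannot detect the change.* Draw $n+2$ units $(X_i,\theta_{X_i},T_i,Y_i)$ from $P_W$. Given contexts that lie in distinct cells, the local laws are independent, with distributions $R(\cdot\mid X_i)$. The joint law of the units is therefore within total variation $(n+2)^2/m$ of independent sampling from $R$.

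*The PEHE is close to $\epsilon_R(\hat g)$.* Compute $\hat g$ from the first $n$ observations. For $i=n+1,n+2$, put

$$V_i=\big(\hat g(X_i)-\tau(\theta_{X_i})\big)^2-\epsilon_R(\hat g).$$

Conditioning on $W$ and the first $n$ units gives

$$\mathbb E\big(\epsilon_{P_W}(\hat g)-\epsilon_R(\hat g)\big)^2=\mathbb E\,V_{n+1}V_{n+2}.$$

The product is bounded, and it has mean zero under independent sampling from $R$. By the total variation bound, the right side tends to zero.

Combine this with (13), and apply the total variation bound once more. We obtain $P_R^n(U<\epsilon_R(\hat g)-\eta)\le\delta$ for every $\eta>0$. Let $\eta\downarrow0$. ∎

Now let $R$ be feasible in (2). For $s\in(0,1)$, the mixture $R_s=(1-s)R+sR_0$ satisfies the hypotheses of Lemma 5. It has observation law $P$, and $\epsilon_{R_s}\ge\epsilon_R-4s$. Letting $s\downarrow0$ gives

$$P^n\big(U\ge\epsilon_R(\hat g)\big)\ge1-\delta.\tag{14}$$

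For (a), choose $R$ with $\epsilon_R(g)\ge\bar\epsilon(g)-\eta$. The Lipschitz bounds give $\epsilon_R(\hat g)\ge\bar\epsilon(\hat g)-8\|\hat g-g\|_1-\eta$. Apply (14) and let $\eta\downarrow0$.

For (b), the predictors form a weakly compact convex subset of $L^2(P_X)$. The quantity $\epsilon_R(g)$ is convex and weakly lower semicontinuous in $g$, and affine in $R$. The minimax theorem, applied to $-\epsilon_R(g)$, gives $\sup_R\inf_g\epsilon_R(g)=\inf_g\bar\epsilon(g)$. Apply (14) along a maximizing sequence of mixtures. ∎

**No uniform rate is possible.** In $\mathcal P_D$, let $X$ be uniform, let $T$ and $Y$ be independent fair coins, and let $g=0$. Coupling the two outcomes in opposite directions gives $\bar\epsilon(g)=1$. So any $\delta$-valid $U$ is at least $1$ with probability at least $1-\delta$.

Now apply the construction of Lemma 5 to the mixture with $e=\frac12$ in which $\nu_0=\nu_1$ is a point mass at a fair coin. Every $P_W$ is noiseless with zero effect, so its envelope is $0$ by Theorem 3(a). Yet the total variation bound shows that, for each $n$, some $P_W$ gives $U\ge1$ with probability at least $1-2\delta$.

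### C. Proof of Theorem 3

Let $R$ be feasible in (2), and put $s_t=\mu_t(\theta)-\mu_t(\theta_X)$. By Minkowski's inequality,

$$\sqrt{\epsilon_R(g)}\le\sqrt{\epsilon(g)}+\sqrt{\mathbb E_R(s_1-s_0)^2}.\tag{15}$$

Since $s_T=\mathbb E[\xi\mid X,\theta,T]$, Jensen's inequality gives, for every convex $\varphi$,

$$\mathbb E_R\sum_te_t\,\varphi(s_t)\le\mathbb E\,\varphi(\xi).\tag{16}$$

**Part (a).** Use the subscripts $+$ and $-$ for the more likely and the less likely arm under $\theta$. Since $e_+\ge\frac12$, (16) gives $\mathbb Es_+^2\le2\sigma^2$.

For $0<\beta<\frac12$, (16) also gives $\mathbb E[e_-\exp(\beta s_-^2/\sigma^2)]\le(1-2\beta)^{-1/2}$. Taking logarithms and using Jensen's inequality,

$$\frac{\mathbb Es_-^2}{\sigma^2}\le\frac{\log D-\frac12\log(1-2\beta)}{\beta}\le\frac{\log D}\beta+\frac1{1-2\beta}.$$

With $w=\sqrt{2\log D}$ and $2\beta=w/(1+w)$, the right side equals $(1+w)^2$. The last term in (15) is thus at most $\sigma(w+1+\sqrt2)$. The case $\sigma=0$ follows by taking limits.

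**Part (b).** Keep $\theta_x$ unchanged where $e(x)\notin[\frac14,\frac34]$. Elsewhere, draw a type $e\in\{1/D,1-1/D\}$ with mean $e(x)$. Among units of arm $t$ at $x$, the share that comes from the type in which $t$ is rare is $w_t\le4/D$.

The noise law of that arm can therefore be written as $w_tF_t+(1-w_t)F_t'$. Here $F_t$ is the noise law conditioned on $|\xi|\ge q$, and both $F_t$ and $F_t'$ are symmetric.

Given $x$ and the type, draw $\xi_0$ and $\xi_1$ independently, using $F_t$ for the rare arm and $F_t'$ for the other. Let $\nu_t$ be the point mass at $\mu_t(\theta_x)+\xi_t$. This mixture is feasible. The two noises are conditionally independent and centered, and one of them has modulus at least $q$. So the mean squared error at $x$ increases by at least $q^2$.

**Part (c).** The law of total variance and the noise floor give $\mathbb E_R\sum_te_ts_t^2\le\mathbb E\xi^2-\sigma_0^2$. By Cauchy–Schwarz,

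$$(s_1-s_0)^2\le\Big(\frac1{e_0}+\frac1{e_1}\Big)\sum_te_ts_t^2\le2D\sum_te_ts_t^2.$$

Insert this in (15). ∎

### D. Proof of Theorem 4

**Validity.** For $P\in\mathcal P$, taking $R=R_0$ gives $\epsilon(g)\le\kappa(a_j)-\mathbb E_Pa_j$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\prod_ia_j(Z_i)\le\frac{2j^2}\delta\,(\mathbb E_Pa_j)^n\quad\text{for all }j.$$

On this event, $\epsilon(g)\le\tilde U_n$.

**Upper limit.** By the law of large numbers and the density of the $a_j$, almost surely

$$\limsup_n\tilde U_n\le\inf_a\max_RF(R,a),\qquad F(R,a)=\epsilon_R(g)+\mathbb E_{P_R}a-\exp(\mathbb E_P\log a-r).$$

Here $a$ ranges over strictly positive continuous functions, and $R$ over the compact convex set $\{\mathbb E_R\psi\le0\}$. The function $F$ is continuous and affine in $R$. It is convex in $a$, because the geometric mean is concave. So the infimum and the maximum may be exchanged.

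The last two terms of $F$ are homogeneous of degree one in $a$. By the Donsker–Varadhan formula, their sum is nonnegative for all $a$ exactly when $\mathrm{KL}(P\|P_R)\le r$. Thus $\inf_aF(R,a)$ equals $\epsilon_R(g)$ in that case, and $-\infty$ otherwise. The minimax value is therefore $\bar\epsilon_r(g)$.

**Lower limit.** Take a nearly optimal $R$ in the definition of $\bar\epsilon_r(g)$. Mix in a small amount of $R_0$, so that $\mathbb E_R\psi<0$ and $\mathrm{KL}(P\|P_R)<r$.

Next, spread each atom of $R_X$ uniformly over a small neighborhood, keeping $\theta$ unchanged. This leaves $\mathbb E_R\psi$ unchanged. It does not increase $\mathrm{KL}(P\|P_R)$, because $P_X$ gives those atoms no mass. By the continuity of $g$, we can arrange that $\epsilon_R(g)>\bar\epsilon_r(g)-\eta$.

Let $E_n=\{U_n'<\epsilon_R(g)\}$. Lemma 5 gives $P_R^n(E_n)\le\exp(-rn)$. For $\mathrm{KL}(P\|P_R)<r'<r$, the law of large numbers gives

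$$P^n(E_n)\le\exp(r'n)\,P_R^n(E_n)+P^n\Big(\sum_i\log\frac{dP}{dP_R}(Z_i)>r'n\Big)\longrightarrow0.$$

Applying this to $\tilde U_n$ itself completes the proof of convergence. ∎
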